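# Multi-Relay Transmission under a Deadline: The Energy Cost of Causal Channel State Information in I.I.D. Fading

Claude

*Autonomous unpublished manuscript*

***Abstract*—A source must deliver $KR$ nats within $K$ slots, helped by a fixed number of decode-and-forward relays that accumulate mutual information. For one relay, Ho, Tan and Sun found the minimum-energy allocation under full channel state information (CSI). We extend their generalized water-filling to several relays and then remove the need to know future SNRs. For the second step, the SNRs are independent across links and i.i.d. over slots, with known, bounded, positive densities and finite means, as in Rayleigh fading. As $K\to\infty$ at fixed $R$, the least expected energy under causal CSI is $KE^\star+\Theta(\log K)$, where $E^\star$ is the value of a long-run planning problem. An explicit scheme attains this order and meets the deadline almost surely. The expected saving from full CSI is $\Theta(\log K)$ if the optimal plan is unique and uses no relay. It is asymptotic to a constant times $K^{1/3}$ if the plan is unique and uses relays, and to a constant times $K^{1/2}$ if the plan is not unique. We identify both constants.**

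## I. Introduction

We study the delivery of a message from a source $\mathsf S$ to a destination $\mathsf D$ over $K$ fading slots. Each of $N\ge1$ half-duplex relays listens until it can decode, and may transmit from the next slot on. The aim is to meet the deadline with the least total energy.

For $N=1$, Ho, Tan and Sun [1, Theorem 2] solved this problem with *full* CSI, where all SNRs are known in advance. For *causal* CSI, where the SNRs are revealed slot by slot, they proposed a heuristic without a guarantee. We determine how much of their optimum can be reached causally. The results are as follows.

(i) For any $N$ and any positive SNR sequence, the full-CSI optimum is a generalized water-filling with one multiplier per decoding node (Theorem 1). This step uses standard duality.

(ii) For fixed $N$ and rate, and i.i.d. fading satisfying Assumption 1, a causal version of this water-filling has expected energy $KE^\star+O(\log K)$. No causal policy improves the order of the second term (Theorem 3).

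(iii) In the same setting, the gap between the causal optimum and the mean full-CSI optimum has order $\log K$, $K^{1/3}$ or $K^{1/2}$. We give the exact condition for each case and the leading constant in the last two (Theorems 2 and 3). For one relay that lowers the long-run energy, the gap is asymptotic to $0.99619\ldots(\sigma^4K/Q)^{1/3}$, with explicit $\sigma$ and $Q$ (Corollary 1).

Optimality always refers to the protocol of Section II.

*Literature Survey:* The closest work is [2], which treats one relay with causal CSI by dynamic programming. It gives a closed form for $K=2$ and conditions for finite expected energy, and evaluates larger $K$ numerically. Without a relay, Lee and Jindal [3] showed that the causal energy per slot converges to its ergodic value when the inverse SNR has finite mean, which excludes Rayleigh fading. Several relays with mutual-information accumulation were studied for static channels in [4]–[6]. We follow these works in first fixing a decoding order.

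Our scheme uses re-solving, an idea from revenue management [7] that gives logarithmic-type regret in online allocation [8], [9]. The cube-root correction for the maximum of a random walk with a curved mean is classical [10], [11], and we localize the maximum as in [12]. To our knowledge, the growth rate of the gap between causal and full CSI was not known for relaying, even with $N=1$.

## II. System Model

The message has $B=KR$ nats, normalized by the number of channel uses per slot, where $R>0$. The relays are labeled $1,\dots,N$. The SNR from node $i$ to node $j$ in slot $k$ is $\gamma_k^{ij}$, and $\gamma_k$ is the matrix of these SNRs. We write $|x|$ for the $\ell_1$ norm, $\mathbf 1$ for the all-one vector and $\mathbf 1_j$ for a unit vector.

### A. Coding Scheme

As in [1], all codebooks are independent and Gaussian, and the links undergo phase fading. Let $A\ni\mathsf S$ be the set of nodes allowed to transmit in a slot, with powers $p=(p^i)_{i\in A}\ge0$. A node $j\notin A$ then gains the mutual information
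$$r^j=\log\Big(1+\sum_{i\in A}\gamma^{ij}p^i\Big).\tag{1}$$
We put $r^j=0$ for $j\in A$.

### B. Relaying Protocol

A node decodes once its accumulated information reaches $B$. A relay may transmit only in later slots, and $\mathsf D$ never transmits. An allocation is feasible if $\mathsf D$ decodes by slot $K$. Its energy is $\sum_k|p_k|$.

Let $J_K$ be the least feasible energy given $\gamma_1,\dots,\gamma_K$. A *causal policy* knows the fading distribution and chooses $p_k$ from $\gamma_1,\dots,\gamma_k$. Let $V_K$ be the infimum of the expected energy over causal policies that are feasible almost surely.

## III. Optimal Solution with Full CSI

Section III-A treats arbitrary SNR sequences. Sections III-B and III-C evaluate the optimum under random fading. Proofs that do not follow their statements are in the Appendix.

### A. Optimization Problem

An *order* $\pi=(\pi_1,\dots,\pi_n)$ is a list of distinct relays, possibly empty. Put $A^l=\{\mathsf S,\pi_1,\dots,\pi_l\}$ and $U_\pi=\{\pi_1,\dots,\pi_n,\mathsf D\}$. A *schedule* $(\pi,m)$ also specifies integers $0=m_0<m_1\le\dots\le m_n<m_{n+1}=K$. Phase $l$ consists of the slots $m_l<k\le m_{l+1}$ and uses the set $A^l$. We write $l(k)$ for the phase of slot $k$.

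The least energy of a schedule is
$$J(\pi,m)=\min\sum_k|p_k|\quad\text{s.t.}\quad\sum_kr_k^j\ge B,\quad j\in U_\pi.\tag{2}$$
For multipliers $\lambda\ge0$, define the one-slot problem
$$\varphi_A(\lambda;\gamma)=\max_{p\ge0}\ \{\lambda\cdot r-|p|\}.\tag{3}$$
Given an order, we write $\varphi_l=\varphi_{A^l}$ and set $\lambda_j=0$ outside $U_\pi$.

**Lemma 1:** A vector $p\ge0$ attains (3) if and only if, for every $i\in A$,
$$\sum_{j\notin A}\frac{\lambda_j\gamma^{ij}}{1+\sum_{i'\in A}\gamma^{i'j}p^{i'}}\le1,\quad\text{with equality if }p^i>0.\tag{4}$$
Such a $p$ satisfies $|p|\le|\lambda|$. Let $r$ be its rate vector. For any powers $p'$ with rates $r'=r+d$,
$$\varphi_A(\lambda;\gamma)-\lambda\cdot r'+|p'|\ge\sum_j\lambda_j(e^{d_j}-1-d_j).\tag{5}$$
If $|h_j|\le\lambda_j/2$ for all $j$, then
$$0\le\varphi_A(\lambda+h;\gamma)-\varphi_A(\lambda;\gamma)-h\cdot r\le\sum_{j:\lambda_j>0}h_j^2/\lambda_j.\tag{6}$$

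**Theorem 1:** For any positive SNRs, $J_K=\min_{\pi,m}J(\pi,m)$, and
$$J(\pi,m)=\max_{\lambda\ge0}L(\lambda;m),\qquad L(\lambda;m)=B|\lambda|-\sum_k\varphi_{l(k)}(\lambda;\gamma_k).\tag{7}$$
Fix a maximizing $\lambda$. A feasible allocation solves (2) if and only if it satisfies (4) in every slot and every constraint with $\lambda_j>0$ is tight.

*Proof:* An allocation feasible for (2) obeys the protocol. Conversely, an allocation feasible for the protocol is feasible for the schedule formed by its relay decoding slots before $K$. Problem (2) is convex and strictly feasible, since $\mathsf S$ can reach every node in slot 1. Strong duality and the KKT conditions [13] therefore apply, and the Lagrangian separates into the problems (3). ■

*Remark 1 (One relay):* For $N=1$ and $\pi=(1)$, condition (4) gives the allocation (14)–(16) of [1].

### B. Fading Channel

The rest of the paper uses the following assumption.

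**Assumption 1:** The matrices $\gamma_k$ are i.i.d. Their entries are independent. Each entry has a finite mean and a density that is bounded and positive on $(0,\infty)$.

Rayleigh and Rician links with arbitrary mean SNRs qualify. We fix $N$, $R$ and the distribution, and let $K\to\infty$. The positive constants $c,C$ do not depend on $K$ and may change from line to line. Let $\Phi_A(\lambda)=\mathbb E\varphi_A(\lambda;\gamma)$ and $\Phi_l=\Phi_{A^l}$.

**Lemma 2:** Let $U$ be a nonempty set of nodes outside $A$. In parts 1 and 2, restrict multipliers and rates to $U$.

1) $\Phi_A$ is finite, continuous and strictly convex on $\mathbb R_+^U$, and $\Phi_A(\lambda)/|\lambda|\to\infty$ as $|\lambda|\to\infty$.

2) If $\lambda>0$ on $U$, the optimal rate vector $r$ is unique. Almost surely,
$$\varphi_A(\lambda+h;\gamma)=\varphi_A(\lambda;\gamma)+h\cdot r+\tfrac12h^TH_A(\gamma)h+o(|h|^2),\tag{8}$$
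where $H_A(\gamma)$ is bounded. The same expansion holds in expectation, $\mathbb Er>0$, and $\mathbb EH_A(\gamma)$ is positive definite.

3) If $A\ne A'$ and $\lambda_{\mathsf D},\lambda'_{\mathsf D}>0$, then $\varphi_A(\lambda;\gamma)-\varphi_{A'}(\lambda';\gamma)$ has positive variance.

We now define the long-run planning problem. For phase fractions $\tau_0,\dots,\tau_n\ge0$ summing to one, let
$$F_\pi(\tau,\lambda)=R|\lambda|-\sum_l\tau_l\Phi_l(\lambda),\qquad E_\pi=\min_\tau\sup_{\lambda\ge0}F_\pi(\tau,\lambda),\qquad E^\star=\min_\pi E_\pi.\tag{9}$$
An order is *optimal* if $E_\pi=E^\star$.

**Lemma 3:** Every $F_\pi$ has a saddle point, and its multiplier $\lambda^\pi$ is unique. With $\Phi^\star=\max_l\Phi_l(\lambda^\pi)$, we have $E_\pi=R|\lambda^\pi|-\Phi^\star$. If $\pi$ is optimal, then $\tau$ is unique too, $\tau_0,\tau_n>0$, and $\lambda^\pi>0$ on $U_\pi$. In that case the vectors $\rho_l=\nabla\Phi_l(\lambda^\pi)\in\mathbb R^{U_\pi}$ are linearly independent, and
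$$\sum_l\tau_l\rho_l=R\mathbf 1,\qquad\Phi_l(\lambda^\pi)=\Phi^\star\ \text{ whenever }\tau_l>0.\tag{10}$$

In an optimal order, relay $\pi_l$ starts at time $t_l=\tau_0+\dots+\tau_{l-1}\in(0,1)$. We call the set of relays used, together with their starting times, an *optimal plan*. There are finitely many optimal plans. Orders with the same plan differ only in how ties are listed, and they have the same multiplier.

The next lemma provides a fallback for unfavorable fading. Using a relay to keep the energy of the last slot finite is an idea of [2].

**Lemma 4:** For each $\beta>0$ there are $P$ and $C$ such that the following hold whenever $\max\{4,\log K\}\le s\le K$.

1) If $\mathsf S$ transmits at power $P$ for $s-2$ slots, a given receiver gains less than $\beta s$ nats with probability at most $e^{-(\beta+1)s}$.

2) If $\mathsf D$ lacks at most $\beta s$ nats with $s$ slots left, a causal procedure meets the deadline almost surely with energy at most $Ps+\xi$, where $\xi\ge0$ and $\mathbb E\xi\le C$.

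### C. Expected Energy

We first define two constants. For an optimal order with $n\ge1$, evaluate all quantities at $\lambda^\pi$ and put
$$H=\sum_l\tau_l\,\mathbb EH_{A^l}(\gamma),\qquad\Delta=[\rho_0-\rho_1,\dots,\rho_{n-1}-\rho_n],\qquad Q=\Delta^TH^{-1}\Delta.$$
Here $H_{A^l}$ is padded with zeros on $A^l$. The formula for $H$ is also used when $n=0$. By Lemmas 2 and 3, $H$ and $Q$ are positive definite.

Let $X_l=\varphi_{l-1}-\varphi_l$. Let $(W_1,\dots,W_n)$ be a centered two-sided Brownian motion whose covariance per unit time is $\operatorname{Cov}(X_l,X_{l'})$ if $t_l=t_{l'}$ and zero otherwise. For orders sharing a plan, define these motions jointly by the same rule. Let $\mathcal C_\pi$ be the cone of $v\in\mathbb R^n$ such that $v_l\le v_{l+1}$ whenever $\tau_l=0$, with equality if also $\Phi_l<\Phi^\star$. If the optimal plan is unique and uses relays, define
$$c_{1/3}=\mathbb E\max_{\pi\text{ optimal}}\ \max_{v\in\mathcal C_\pi}\Big\{\sum_lW_l(v_l)-\tfrac12v^TQv\Big\}.\tag{11}$$

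For an optimal plan $a$, let $\lambda^a$ be its multiplier and $A_a(t)$ its transmitting set at time $t$. Define $c_{1/2}=\mathbb E\max_a\zeta_a$, where $(\zeta_a)$ is centered Gaussian with
$$\operatorname{Cov}(\zeta_a,\zeta_b)=\int_0^1\operatorname{Cov}\big(\varphi_{A_a(t)}(\lambda^a;\gamma),\varphi_{A_b(t)}(\lambda^b;\gamma)\big)\,dt.\tag{12}$$

Exactly one of three cases holds:

- **(a)** The optimal plan is unique and uses no relay.
- **(b)** The optimal plan is unique and uses at least one relay.
- **(c)** There are at least two optimal plans.

**Theorem 2:** Under Assumption 1,
$$\mathbb EJ_K=KE^\star-\begin{cases}O(1)&\text{in case (a)},\\(c_{1/3}+o(1))K^{1/3}&\text{in case (b)},\\(c_{1/2}+o(1))K^{1/2}&\text{in case (c)}.\end{cases}\tag{13}$$
The constants in cases (b) and (c) are positive and finite.

*Remark 2 (Origin of the cube root):* Moving a switching slot by $u$ slots costs energy of order $u^2/K$. It also exposes a random gain of order $\sqrt{|u|}$, which full CSI can exploit. The two terms balance at $|u|\approx K^{2/3}$.

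## IV. A Near-Optimal Scheme with Causal CSI

The heuristic of [1] keeps its multipliers fixed. Our scheme updates them from the information that remains to be delivered.

Fix an optimal order and put $m_l^0=\lfloor Kt_l\rfloor$, with $m_0^0=0$ and $m_{n+1}^0=K$. Choose a small constant $\eta>0$ and let $g=\lceil C_0\log K\rceil$ with $C_0$ large. Take $P$ from Lemma 4 with
$$\beta=\max\{R/\tau_n,\ 2\max_l|\rho_l|+2\eta\}.$$
To *fall back* means to run the procedure of Lemma 4 until the deadline.

Each phase $l$ with $\tau_l>0$ uses the set $A^l$ and keeps a debt vector $x$ indexed by $U_\pi\setminus A^l$. The debt starts at $K\tau_l\rho_l$, and the rates delivered in each slot are subtracted from it. When $s\ge g$ slots of the phase remain, compute $y=x/s$ and apply the first rule that fits.

- If $|y-\rho_l|>\eta$, fall back.
- If $s>g$, allocate power by (4) with the multiplier
$$\lambda(y)=\arg\max_{\lambda\ge0}\{\lambda\cdot y-\Phi_l(\lambda)\},\tag{14}$$
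where $\lambda$ is indexed by $U_\pi\setminus A^l$.
- If $s=g$ and $l<n$, let $\mathsf S$ transmit at power $P$ for the rest of the phase. Fall back if any debt is then still positive.
- If $s=g$ and $l=n$, fall back.

By (10), clearing the debts of the earlier phases gives each relay $B$ nats before it starts. The following is our main result.

**Theorem 3:** Let $N\ge1$ and $R>0$ be fixed, and let Assumption 1 hold. For all large $K$, the scheme meets the deadline almost surely and has expected energy at most $KE^\star+C\log K$. Moreover,
$$KE^\star+c\log K\le V_K\le KE^\star+C\log K.\tag{15}$$
Consequently,
$$V_K-\mathbb EJ_K=\begin{cases}\Theta(\log K)&\text{in case (a)},\\(c_{1/3}+o(1))K^{1/3}&\text{in case (b)},\\(c_{1/2}+o(1))K^{1/2}&\text{in case (c)},\end{cases}\tag{16}$$
and (16) also holds with $V_K$ replaced by the expected energy of the scheme.

**Corollary 1:** Let $N=1$, let Assumption 1 hold, and suppose that $E_{(1)}<E_\emptyset$. With $\sigma^2=\operatorname{Var}X_1$,
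$$V_K-\mathbb EJ_K\sim\mu\Big(\frac{\sigma^4K}{Q}\Big)^{1/3},\qquad\mu=0.9961930199\ldots\tag{17}$$

*Proof:* Case (b) holds and $\mathcal C_\pi=\mathbb R$. For a standard two-sided Brownian motion $W$, scaling gives
$$c_{1/3}=\mathbb E\max_v\{\sigma W(v)-Qv^2/2\}=(\sigma^4/Q)^{1/3}\,\mathbb E\max_v\{W(v)-v^2/2\}.$$
The last expectation equals $\mu$ by [11, Theorem 2.1 and (2.5)]. ■

*Remark 3 (All three cases occur):* Take one relay and Rayleigh links. As the mean source–relay SNR tends to zero, $E_{(1)}\to\infty$ while $E_\emptyset$ is unchanged, which gives (a). As the mean source–destination SNR tends to zero, $E_\emptyset\to\infty$ while $E_{(1)}$ stays bounded, which gives (b). Each $E_\pi$ is nonincreasing and homogeneous of degree $-1$ in the mean SNRs, hence continuous. So (c) occurs in between.

## V. Conclusion

For any fixed number of relays and i.i.d. fading satisfying Assumption 1, generalized water-filling can be run causally to within $O(\log K)$ of the best causal policy. We have also found the order of the saving from full CSI in every such network, together with its leading constant whenever some optimal plan uses a relay. The coefficient of $\log K$ in (15) and the case of correlated slots are not settled here. We find an optimal plan by enumerating orders, and make no efficiency claim for large $N$.

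## Appendix

We often use the following consequence of the Doob and Burkholder inequalities.

**(M)** If a martingale starts at zero and its increments have uniformly bounded $q$th moments, $q\ge2$, then its largest absolute value over $k$ steps has $L^q$ norm $O(\sqrt k)$.

### A. Proof of Lemma 1

The objective in (3) is concave and tends to $-\infty$ as $|p|\to\infty$, and (4) is its KKT condition. Put $\alpha_j=\lambda_je^{-r^j}$. Multiplying (4) by $p'^i$ and summing over $i$ gives
$$|p'|\ge\sum_j\alpha_j(e^{r'^j}-1),$$
with equality for $p'=p$. Hence $|p|\le|\lambda|$ and $|p'|-|p|\ge\sum_j\lambda_j(e^{d_j}-1)$, which is (5).

For $|w|<1$, the tangent bound $e^d\ge(1+w)(1+d-\log(1+w))$ and $\log(1+w)\le w$ give
$$e^d-1-d\ge wd-w^2.\tag{18}$$
Using (18) with $w=h_j/\lambda_j$ in (5) and maximizing over $p'$ proves the upper bound in (6). The lower bound follows by using $p$ at $\lambda+h$. ■

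### B. Proof of Lemma 2

Since $|p|\le|\lambda|$, the function $\varphi_A$ is continuous in $(\lambda,\gamma)$ on the closed orthant. Also $e^{r^j}\le1+|\lambda|\sum_i\gamma^{ij}$ and $0\le\varphi_A\le\lambda\cdot r$. Thus $\mathbb Ee^{r^j}$ and all moments of $\varphi_A$ are bounded locally uniformly in $\lambda$, and $\Phi_A$ is finite and continuous.

Call $\gamma$ an *$(i,j)$-matrix* if its only nonzero entry is $\gamma^{ij}=a$, with $a$ large. At such a matrix,
$$\varphi_A=\lambda_j\log(a\lambda_j)-\lambda_j+1/a$$
if $i\in A$, $j\notin A$ and $a\lambda_j>1$. Otherwise $\varphi_A=0$. By Assumption 1, a strict inequality between continuous functions of $\gamma$ that holds at one nonnegative matrix holds with positive probability.

1) The function $\varphi_A$ is convex in $\lambda$. If $\lambda_j\ne\lambda'_j$, the midpoint inequality is strict at an $(\mathsf S,j)$-matrix. So $\Phi_A$ is strictly convex. Superlinear growth follows from $\Phi_A(\lambda)\ge\lambda_j\mathbb E\log(1+P\gamma^{\mathsf Sj})-P$, which holds for all $P>0$ and $j\in U$.

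2) Strict concavity of the logarithm makes $r$, and hence $\alpha$, unique on $U$. Uniqueness and compactness make $r$ continuous in $\gamma$.

For $i\in A$, let $\alpha^{(i)}>0$ be the vector $\alpha$ of the problem with $p^i$ forced to zero. It is independent of row $i$ of $\gamma$. So, almost surely, $\sum_j\alpha_j^{(i)}\gamma^{ij}\ne1$ for all $i$. If an optimizer has $p^i=0$, then $\alpha=\alpha^{(i)}$, and (4) is strict for $i$. Hence all optimizers have the same support $I$, namely the set where (4) is tight.

The rows $(\gamma^{ij})_{j\in U}$, $i\in I$, are linearly independent. Indeed, a dependence with coefficients $z_i$ has $\sum_iz_i=0$ by (4). Moving $p$ along $z$ would then preserve optimality until a coordinate vanishes, which is impossible.

Let $\Psi_{ji}=\gamma^{ij}e^{-r^j}$ for $j\in U$ and $i\in I$, and let $\Lambda=\operatorname{diag}\lambda$. The equalities in (4) have the nonsingular Jacobian $-\Psi^T\Lambda\Psi$ in $p$. The implicit function theorem gives a smooth solution near $\lambda$, and this solution remains optimal because the other inequalities are strict. This proves (8) with
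$$H_A(\gamma)=\Psi(\Psi^T\Lambda\Psi)^{-1}\Psi^T,$$
or $H_A=0$ if $I$ is empty. By (6), $H_A$ is bounded, and dominated convergence gives the expansion of $\Phi_A$.

Finally, $h^TH_Ah>0$ whenever $h^T\Psi p=\sum_jh_j(1-e^{-r^j})$ is nonzero. If $h_j\ne0$, this continuous function of $\gamma$ is nonzero at an $(\mathsf S,j)$-matrix. So $\mathbb EH_A$ is positive definite. The same matrices give $\mathbb Er^j>0$.

3) The difference is continuous and vanishes at $\gamma=0$. It is nonzero at a $(j,\mathsf D)$-matrix, where $j$ belongs to exactly one of $A$ and $A'$. So it is not almost surely constant. ■

### C. Proof of Lemma 3

The function $F_\pi$ is continuous, affine in $\tau$ on a compact simplex, and concave in $\lambda$. The minimax theorem gives
$$E_\pi=\sup_\lambda\{R|\lambda|-\max_l\Phi_l(\lambda)\}.$$
The supremum is attained because $\Phi_0$ is superlinear. So a saddle point $(\tau,\lambda)$ exists, and it satisfies the second part of (10).

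We have $\tau_0>0$, since otherwise $F_\pi$ is unbounded in $\lambda_{\pi_1}$. Thus $F_\pi(\tau,\cdot)$ is strictly concave and $\lambda$ is unique. Since $\Phi_l(\epsilon\mathbf 1_{\mathsf D})=o(\epsilon)$, we have $E_\pi>0$. Hence $\lambda\ne0$ and $\Phi^\star\ge\Phi_0(\lambda)>0$.

Now let $\pi$ be optimal, and suppose that $\lambda_j=0$ for a relay $j$ in $\pi$. List $j$ first among the relays with its starting time. This leaves $F_\pi(\tau,\cdot)$ unchanged, so the new order is optimal and has the same saddle point. We may therefore assume $j=\pi_l$ with $\tau_{l-1}>0$, so that $\Phi_{l-1}=\Phi^\star>0$. Then $\lambda_i>0$ for some $i\notin A^l$. As $\lambda_j=0$, we have $\varphi_l\ge\varphi_{l-1}$ everywhere, with strict inequality at a $(j,i)$-matrix. This gives $\Phi_l>\Phi^\star$, a contradiction.

Suppose next that $\tau_n=0$. Deleting $\pi_n$ restricts $F_\pi(\tau,\cdot)$ to $\lambda_{\pi_n}=0$. The unique maximizer has $\lambda_{\pi_n}>0$, so the shorter order has value below $E^\star$, again a contradiction. Hence $\tau_n>0$, and $\Phi_n=\Phi^\star>0$ forces $\lambda_{\mathsf D}>0$.

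Since $\lambda$ is interior, stationarity gives the first part of (10). The vector $\rho_l$ is zero on $A^l$ and positive elsewhere. So $\rho_0,\dots,\rho_n$ form a nonsingular triangular matrix, and (10) determines $\tau$. ■

### D. Proof of Lemma 4

Choose $P$ so that $\theta=\max_j\mathbb E(1+P\gamma^{\mathsf Sj})^{-1}\le e^{-4\beta-2}$. By Markov's inequality, the probability in part 1 is at most $e^{\beta s}\theta^{s-2}\le e^{-(\beta+1)s}$.

For part 2, transmit as in part 1. If $\mathsf D$ has not decoded, use the last two slots as follows. In slot $K-1$, the source uses power $\min\{e^{\beta s}/\gamma^{\mathsf{SD}},e^B/\gamma^{\mathsf S1}\}$, so that $\mathsf D$ or relay 1 decodes. If necessary, in slot $K$ the stronger of $\mathsf S$ and relay 1 uses power $e^{\beta s}/\max\{\gamma^{\mathsf{SD}},\gamma^{1\mathsf D}\}$.

For independent SNRs $\gamma,\gamma'$ with bounded densities and any $b\ge0$,
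$$\mathbb E\min\{1/\gamma,e^b/\gamma'\}\le1+\int_1^{e^b}\frac Cz\,dz+\int_{e^b}^\infty\frac{Ce^b}{z^2}\,dz\le C(1+b).$$
The last two slots are independent of the earlier ones. Their energy $\xi$ therefore satisfies
$$\mathbb E\xi\le e^{-(\beta+1)s}\,Ce^{\beta s}(1+B)\le C(1+KR)/K\le C.\qquad■$$

### E. Proof of Theorem 2

Consider the centered partial sums, over slots $1,\dots,k$ with $k\le K$, of $\varphi_l(\lambda^\pi;\gamma_i)$ for all $\pi,l$. Consider also those of the corresponding rates on $U_\pi$ for optimal $\pi$. Let $\nu$ be one plus the largest absolute value among them. By (M), $\|\nu\|_q=O(\sqrt K)$ for every $q$.

*1) Decomposition.* If $\pi$ is not optimal, evaluating (7) at $\lambda^\pi$ gives
$$J(\pi,m)\ge K(E^\star+c)-C\nu.\tag{19}$$

Let $\pi$ be optimal, and write $\lambda=\lambda^\pi$, $m_l^0=\lfloor Kt_l\rfloor$ and $u=m-m^0$. Let $Z$ be the centered sum of $\varphi_{l(k)}(\lambda;\gamma_k)$ under the schedule $m^0$. It has mean zero and depends only on the plan. Let $Z^\star$ be its maximum over optimal plans. Put
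$$Y(u)=\sum_{l=1}^n\Big(\sum_{k\le m_l^0+u_l}-\sum_{k\le m_l^0}\Big)\big(X_l(\gamma_k)-\mathbb EX_l\big),\qquad b(u)=\sum_{l=1}^{n-1}(\Phi^\star-\Phi_l)(u_{l+1}-u_l).$$
If $\Phi_l<\Phi^\star$, then $\tau_l=0$ and so $u_{l+1}\ge u_l$. Thus $b(u)\ge0$. Telescoping over the phases and using (10),
$$L(\lambda;m)=KE^\star-Z-Y(u)+b(u),\qquad G:=\nabla L(\lambda;m)=-\Delta u+O(\nu).\tag{20}$$

*2) Global lower bound.* By (6), $L(\lambda+h;m)\ge L(\lambda;m)+G\cdot h-CK|h|^2$ for small $h$. Take $h=-\epsilon\Delta u/K$ with a small constant $\epsilon$. Since $\Delta$ has full column rank, every schedule with order $\pi$ satisfies
$$J(\pi,m)\ge KE^\star-Z-Y(u)+c|u|^2/K-C\nu^2/K.\tag{21}$$

By (M) with $q=4$, we have $\Pr(\max_{|u|\le w}|Y(u)|\ge z)\le Cw^2/z^4$. For $x\ge1$, summing this over the dyadic shells of $|u|/(xK^{2/3})$ gives
$$\Pr\big(Y(u)\ge c|u|^2/(2K)\text{ for some }|u|\ge xK^{2/3}\big)\le Cx^{-6}.\tag{22}$$
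The probability that $Y(u)\ge x^2K^{1/3}$ for some $|u|\le xK^{2/3}$ is also at most $Cx^{-6}$. Hence $\max_u\{Y(u)-c|u|^2/K\}$ has $L^2$ norm $O(K^{1/3})$. For the orders in (19), note that $C\nu-cK\le C'\nu^2/K$. We obtain
$$\big\|(KE^\star-Z^\star-J_K)^+\big\|_2=O(K^{1/3}).\tag{23}$$
In case (a) there is no variable $u$, and the bound is $O(1)$.

*3) Local expansion.* Fix $\epsilon\in(0,1/2]$. Let $\chi_\eta(\gamma)$ be the supremum, over all $l$ and $0<|h|\le\eta$, of the absolute error in (8) divided by $|h|^2$. It is bounded by (6) and tends to zero almost surely as $\eta\to0$. So $\mathbb E\chi_\eta\to0$.

Apply Hoeffding's inequality to $\sum_k\chi_\eta(\gamma_k)$ and to the sums of $H_{A^l}(\gamma_k)$ over the phases of $m^0$. The schedules $m$ and $m^0$ differ in at most $|u|$ slots. For a small fixed $\eta$, we thus obtain an event $\mathcal G$ of probability $1-O(K^{-2})$ on which $\nu\le K^{3/4}$ and
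$$\Big|L(\lambda+h;m)-L(\lambda;m)-G\cdot h+\tfrac K2h^THh\Big|\le\epsilon\tfrac K2h^THh$$
for all optimal orders, all $|h|\le\eta$ and all $|u|\le K^{3/4}$.

On this event $|G|=o(K)$, so $L(\lambda+h;m)<L(\lambda;m)$ when $|h|=\eta$. By concavity, the maximum in (7) is attained inside this ball. Maximizing the two quadratic bounds gives
$$\frac{G^TH^{-1}G}{2(1+\epsilon)K}\le J(\pi,m)-L(\lambda;m)\le\frac{G^TH^{-1}G}{2(1-\epsilon)K}.\tag{24}$$
Taking $u=0$ yields $J_K\le KE^\star-Z^\star+C\nu^2/K$ on $\mathcal G$. Off $\mathcal G$, use $J_K\le PK+\xi$, which is Lemma 4 with $s=K$ and $\beta=R$. Therefore
$$\mathbb E(J_K-KE^\star+Z^\star)^+=O(1).\tag{25}$$

*4) Cases (a) and (c).* In case (a), $\mathbb EZ^\star=0$, and the claim follows from (25) and the $O(1)$ form of (23).

In case (c), these bounds give $\mathbb EJ_K=KE^\star-\mathbb EZ^\star+O(K^{1/3})$. The variables $Z/\sqrt K$ of the optimal plans are bounded in $L^2$ and converge jointly to $(\zeta_a)$ by the central limit theorem. So $\mathbb EZ^\star/\sqrt K\to c_{1/2}$. Distinct plans $a,b$ have different transmitting sets on some interval. By part 3 of Lemma 2, $\zeta_a-\zeta_b$ is nondegenerate, so $c_{1/2}\ge\frac12\mathbb E|\zeta_a-\zeta_b|>0$.

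*5) Case (b).* Put $\Gamma_K=K^{-1/3}(KE^\star-Z-J_K)$. Compare (19), (21) and (22) with the value at $u=0$. With probability $1-O(x^{-6})-o(1)$, every minimizing schedule has an optimal order and $|u|\le xK^{2/3}$.

In this window write $u=K^{2/3}v$. Since $\epsilon$ was arbitrary, (20) and (24) give
$$K^{-1/3}\big(KE^\star-Z-J(\pi,m)\big)=K^{-1/3}Y(u)-\tfrac12v^TQv-K^{1/3}b(v)+o_P(1),$$
where the error tends to zero in probability, uniformly in $|v|\le x$.

Windows around distinct starting times are disjoint for large $K$. By Donsker's theorem, $K^{-1/3}Y(u)$ converges in distribution to $\sum_lW_l(v_l)$, in the uniform norm and jointly over the optimal orders.

For large $K$, the only ordering constraints in the window are $v_l\le v_{l+1}$ for $\tau_l=0$. Under them, $b(v)\ge0$, with equality exactly on $\mathcal C_\pi$. The penalty $K^{1/3}b(v)$ therefore forces maximizers to approach $\mathcal C_\pi$. Conversely, each $v\in\mathcal C_\pi$ is approached by the points $u_l=\lfloor K^{2/3}v_l\rfloor$, which have $b(u)=0$. Hence the maximum over the window converges in distribution to the maximum in (11) restricted to $|v|\le x$.

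Letting $x\to\infty$ shows that $\Gamma_K$ converges in distribution to the unrestricted maximum. By (23) and (25), $\Gamma_K$ is uniformly integrable. So $\mathbb E\Gamma_K\to c_{1/3}<\infty$.

To see that $c_{1/3}>0$, take $v_l=w$ when $t_l=t_1$ and $v_l=0$ otherwise. This vector lies in $\mathcal C_\pi$ for every real $w$. By part 3 of Lemma 2, $\sum_lW_l(v_l)$ is then a nondegenerate Brownian motion in $w$. Its maximum after subtracting a multiple of $w^2$ is almost surely positive. ■

### F. Proof of Theorem 3

Statement (16) follows from (15) and Theorem 2. Step 1 analyzes the scheme, and Steps 2 and 3 prove the lower bound in (15).

*1) Energy of the scheme.* Fix a phase $l$ with $\tau_l>0$ and length $T$. Let $\lambda$ be the restriction of $\lambda^\pi$ to $U_\pi\setminus A^l$. Lemma 2 and convexity give
$$\Phi_l(\lambda+h)-\Phi^\star-h\cdot\rho_l\ge c\min\{|h|,|h|^2\}.$$
At $h=\lambda(y)-\lambda$, the left side is at most $h\cdot(y-\rho_l)$ by (14). So, for small $\eta$, the condition $|y-\rho_l|\le\eta$ implies $|h|\le C|y-\rho_l|$ and $\lambda(y)>0$. Stationarity in (14) then shows that the mean rate vector is exactly $y$. The mean power is
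$$\lambda(y)\cdot y-\Phi_l(\lambda(y))\le f(y):=\lambda\cdot y-\Phi^\star+C|y-\rho_l|^2.$$
The value $f(\rho_l)$ is the mean power at $\lambda$, which is positive. By enlarging $C$ we may assume $f\ge0$ everywhere.

Let $y_s$ be the value of $y$ with $s$ slots left, for $s=T,\dots,g$, frozen once it leaves the $\eta$-ball. Until then,
$$y_{s-1}=y_s+\frac{y_s-r}{s-1}.$$
So $(y_s)$ is a martingale with $y_T=\rho_l+O(1/K)$ and $\mathbb E|y_s-\rho_l|^2\le C/s$. The expected energy spent under (14) in this phase is at most
$$\sum_{s=g+1}^T\mathbb Ef(y_s)\le K\tau_l(\lambda\cdot\rho_l-\Phi^\star)+O(\log K).$$
By (10), the sum over all phases is $KE^\star+O(\log K)$.

Since $\mathbb Ee^{r^j}$ is bounded, each coordinate of $y_s-r$ has conditional moment generating function at most $e^{Ca^2}$ at arguments $|a|\le1/2$. Also $\sum_{s>g}(s-1)^{-2}\le2/g$. The exponential maximal inequality with parameter $\epsilon g$ bounds the probability of leaving the ball by $C\exp(-c\eta\epsilon g+C\epsilon^2g)$. Choosing $\epsilon$ small and then $C_0$ large makes this $O(1/K)$.

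If the ball is not left, each debt at $s=g$ is at most $\beta g$. For $l<n$, the last $g$ slots cost $Pg$ and, by Lemma 4, clear all debts with probability $1-O(1/K)$.

It remains to check that Lemma 4 applies at every fallback. Before Phase $n$, at least $K\tau_n$ slots remain and $\mathsf D$ lacks at most $KR$ nats. In Phase $n$ the debt only decreases, so with $s\ge g$ slots left it is at most $(s+1)(|\rho_n|+\eta)\le\beta s$. The deadline is therefore met almost surely. The planned fallback costs $O(g)$ in expectation. Any other fallback has probability $O(1/K)$ and conditional expected cost $O(K)$. This proves the upper bound.

*2) A lower bound for every causal policy.* Consider a feasible causal policy with energy $\mathcal E$ of finite mean. Let $A_k$ consist of $\mathsf S$ and the relays that decode before slot $k$. This set is determined by $\gamma_1,\dots,\gamma_{k-1}$. Let $(\Pi,m)$ be the realized schedule, and let $z=\sum_kr_k^{\mathsf D}-B\ge0$.

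For each $\lambda$ in the finite set $\mathcal L=\{\lambda^\pi:\pi\text{ an order}\}$, define the losses and the martingale
$$\ell_k^\lambda=\varphi_{A_k}(\lambda;\gamma_k)-\lambda\cdot r_k+|p_k|\ge0,\qquad M_k^\lambda=\sum_{i\le k}\big(\varphi_{A_i}(\lambda;\gamma_i)-\Phi_{A_i}(\lambda)\big).$$
Every node in $U_\Pi$ gains at least $B$ nats, and every $A_k$ is a phase set of $\Pi$. By Lemma 3,
$$\mathcal E\ge KE^\star-M_K^{\lambda^\Pi}+\Omega,\qquad\Omega=\lambda_{\mathsf D}^\Pi z+\sum_k\ell_k^{\lambda^\Pi}.$$
Because $\Pi$ is random, $M_K^{\lambda^\Pi}$ need not have mean zero. We now replace it by a martingale.

Let $a=(E^\star+2)/R$. Choose $\delta>0$ smaller than $\tau_0$ and $\tau_n$ for every optimal order, and such that $\delta\Phi_{\{\mathsf S\}}(a\mathbf 1_j)\le1$ for every relay $j$. Put $k_0=\lfloor\delta K\rfloor$ and $\mathcal A=\{A_{k_0}=\{\mathsf S\}\}$.

Let $\hat\lambda_k$ minimize $\sum_{i<\min(k,k_0)}\ell_i^\lambda$ over $\mathcal L$, with a fixed rule for ties. Let $\hat M$ have the same $k$th increment as $M^{\hat\lambda_k}$. Since $\hat\lambda_k$ is determined by earlier slots, $\hat M$ is a martingale with mean zero.

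While only $\mathsf S$ can transmit, any choice of power satisfies
$$\ell_i^\lambda+\ell_i^{\lambda'}\ge\omega_i^{\lambda\lambda'}:=\varphi_{\{\mathsf S\}}(\lambda;\gamma_i)+\varphi_{\{\mathsf S\}}(\lambda';\gamma_i)-2\varphi_{\{\mathsf S\}}\Big(\frac{\lambda+\lambda'}2;\gamma_i\Big).$$
For $\lambda\ne\lambda'$, the $\omega_i^{\lambda\lambda'}$ are i.i.d., and their mean is positive by strict convexity. Define
$$\Xi=\sum_{k\le K}\ \sum_{\lambda\ne\lambda'}\Big(|M_k^\lambda-\hat M_k|-\frac14\sum_{i<\min(k,k_0)}\omega_i^{\lambda\lambda'}\Big)^+.$$
We have $\min(k,k_0)\ge\delta k-1$. By (M), each term is at most $(\nu_k-ck+C)^+$ for some $\nu_k$ with $\|\nu_k\|_6=O(\sqrt k)$. Its mean is $O(k^{-2})$, so $\mathbb E\Xi=O(1)$, uniformly over policies.

On $\mathcal A$, let $k$ be the last slot with $\hat\lambda_k\ne\lambda^\Pi$, and put $\lambda=\lambda^\Pi$ and $\lambda'=\hat\lambda_k$. Then $M_K^\lambda-\hat M_K=M_k^\lambda-\hat M_k$. The minimality of $\lambda'$ gives $\Omega\ge\frac12\sum_{i<\min(k,k_0)}\omega_i^{\lambda\lambda'}$. Hence
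$$\mathcal E\ge KE^\star-\hat M_K+\Omega/2-\Xi\quad\text{on }\mathcal A.$$
This also holds if no such $k$ exists, since then $M_K^{\lambda^\Pi}=\hat M_K$.

Off $\mathcal A$, some relay $j$ decodes from the source alone before slot $k_0$. By (3),
$$\mathcal E\ge aB-\sum_{k\le k_0}\varphi_{\{\mathsf S\}}(a\mathbf 1_j;\gamma_k)\ge K(E^\star+1)-\nu',$$
where $\|\nu'\|_2=O(\sqrt K)$. So $\mathcal E\ge KE^\star-\hat M_K-(\nu'+|\hat M_K|-K)^+$ off $\mathcal A$, and the last term has mean $O(1)$. Combining the two events gives
$$\mathbb E\mathcal E\ge KE^\star+\tfrac12\mathbb E[\Omega;\mathcal A]-C.\tag{26}$$

*3) The logarithmic term.* We may assume $\mathbb E\mathcal E\le KE^\star+\log K$. Since $\mathcal E\ge J(\Pi,m)$, taking expectations in (19) and (21) gives
$$K\Pr(\Pi\text{ not optimal})+\mathbb E\big[|u|^2/K;\ \Pi\text{ optimal}\big]=O(\sqrt K).$$
Thus, with probability tending to one, $\Pi$ is optimal and $|u|\le K^{4/5}$. For some optimal $\pi$, the event $\mathcal A_\pi=\{\Pi=\pi,\ |u|\le K^{4/5}\}$ therefore has probability at least a constant $c_0>0$. By the choice of $\delta$, for large $K$ we have $\mathcal A_\pi\subseteq\mathcal A$, and on $\mathcal A_\pi$ the last $k_0$ slots have $A_k=A^n$.

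Number these slots backward by $s=1,\dots,k_0$. In slot $s$ of this numbering, the rate of $\mathsf D$ that solves (3) for $A^n$ and $\lambda^\pi$ is
$$r_s^\star=\Big[\log\big(\lambda_{\mathsf D}^\pi\max_{i\in A^n}\gamma^{i\mathsf D}\big)\Big]^+.$$
Let $d_s$ be the actual rate of $\mathsf D$ minus $r_s^\star$. Let $x_s$ be $B$ minus the information that $\mathsf D$ holds before the last $s$ slots. Then $\sum_{i\le s}(r_i^\star+d_i)=x_s+z$, so
$$z+\sum_{i\le s}|d_i|\ge D_s:=\Big|\sum_{i\le s}r_i^\star-x_s\Big|.$$

By causality, $x_s$ is independent of $r_1^\star,\dots,r_s^\star$, which are i.i.d. with positive finite variance. The central limit theorem gives constants $c,s_0$, independent of the policy, such that $\Pr(D_s\le c\sqrt s)\le c_0/2$ for $s\ge s_0$. Hence $\mathbb E[D_s;\mathcal A_\pi]\ge c\sqrt s$ for $s_0\le s\le k_0$, with a smaller $c$.

Put $w_s=\epsilon/\sqrt s$ for $s\le k_0$ and $w_{k_0+1}=0$, where $0<\epsilon<1$. On $\mathcal A_\pi$, (5), (18) and summation by parts give
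$$\frac{\Omega}{\lambda_{\mathsf D}^\pi}\ge w_1z+\sum_s(w_s|d_s|-w_s^2)\ge\sum_s(w_s-w_{s+1})D_s-\sum_sw_s^2.$$
Since $(w_s-w_{s+1})\sqrt s\ge\epsilon/(2s+2)$, it follows that
$$\mathbb E[\Omega;\mathcal A]\ge\lambda_{\mathsf D}^\pi(c\epsilon-\epsilon^2)\log K-C.$$
Choosing $\epsilon$ small and substituting into (26) proves the lower bound in (15). ■
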